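\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bp}{\bar\pi}

\begin{document}
\title{Exponential Lower Bounds for Exchange Monte Carlo with Local Updates\\ in Finite Connectivity Spin Glasses with $K\ge3$ Body Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lower bounds on the running time of the exchange Monte Carlo method with local updates are proved for the $\pm J$ spin glass with $K$-body interactions on a random regular hypergraph of connectivity $C$. For every $C>K\ge3$ and any subexponential number of temperatures, a replica in an equilibrated run needs a time exponential in the size $N$ to travel between the static transition temperature $T_c$ and any fixed higher temperature. If the temperatures fill this interval finely, the worst-case mixing time is exponential as well. For large $K$ the obstruction is present already at $T\simeq\sqrt{C/(2\log K)}$. We also determine the optimal mixing time for large $K$, at temperatures above any fixed multiple of $\sqrt{C/K}$. No subexponential set of auxiliary temperatures improves on a single infinite one by more than a factor $e^{\epsilon N}$, where $\epsilon\to0$ as $K\to\infty$. Below $T_c$ this is the cost of exhaustive search. The same arguments give bounds for simulated annealing from a random initial state.
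\end{abstract}
\maketitle

\section{Introduction}

The exchange Monte Carlo (MC) method~\cite{HN}, or parallel tempering, is the standard tool for equilibrating spin glass (SG) models. Replicas of the system are simulated at many temperatures, and they exchange their temperatures during the run. A replica trapped at low temperature is expected to heat up, forget its state, and come back in a different valley.

Nakajima and Hukushima~\cite{NH} used this method to test their one-step replica-symmetry-breaking (1RSB) solution of the $K$-body SG with connectivity $C$. For $K=3$ and $C=4$, slow annealing had been observed to stop near the iso-complexity energy, above the equilibrium value~\cite{MR}. The exchange MC data of Ref.~\cite{NH}, for $N\le240$, extrapolate instead to the 1RSB energy. The authors suggested on this basis that the method is suited to equilibrating such systems. We ask how far this can be extended in $N$. Heuristic calculations that follow Gibbs states in temperature~\cite{ZK} give reason for doubt.

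Tempering is known to be slow at the first-order transition of the mean-field Potts model~\cite{BR}, and Woodard, Schmidler and Huber~\cite{WSH} gave general sufficient conditions for slow mixing. The 1RSB transition is expected to have no latent heat, so the energy histogram does not reveal a bottleneck. The lower bounds for mean-field SG models that we know of concern a single temperature. Montanari and Semerjian~\cite{MS} treated the present model in a range of temperatures given by a first-moment criterion. For fully connected models there are spectral gap estimates~\cite{BJ,KW} and proofs of shattering at large interaction order~\cite{GJK,EA}. A bottleneck at one temperature does not settle our question, because the exchange method is designed to go around it.

In this paper we construct sets of configurations whose boundary is improbable at all temperatures simultaneously. For local updates and subexponentially many temperatures, this has the following consequences.
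\begin{enumerate}
\item For every $C>K\ge3$, replicas in an equilibrated run do not travel between $T_c$ and any fixed $T>T_c$ in subexponential time. If the temperatures fill this interval finely, the worst-case mixing time is exponential (Theorem~\ref{t1}). This includes the model with $K=3$ and $C=4$.
\item For large $K$, the same holds for a narrow interval at $T\simeq\sqrt{C/(2\log K)}$, far above $T_c$ (Theorem~\ref{t2}).
\item For large $K$ and $T$ above a fixed multiple of $\sqrt{C/K}$, the best possible mixing time is attained, up to a factor $e^{\epsilon N}$, with only the two temperatures $T$ and $\infty$. For $T\le T_c$ it is $2^N$ to the same accuracy (Theorem~\ref{t3}).
\end{enumerate}
The bounds for exchange MC concern equilibrium runs and worst-case initial states. For annealing we can also treat a uniformly random initial state.

Section~\ref{s2} introduces the model and constructs the barriers. In Sec.~\ref{s3} we define the algorithms and derive the theorems. Section~\ref{s4} discusses what remains open. One lemma is proved in the Appendix.

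\section{Model and Static Analysis}
\label{s2}

\subsection{Preliminary}

For a Hamiltonian $H$ on $\{\pm1\}^N$, let $\pi_\beta=e^{-\beta H}/Z_\beta$ be the Gibbs measure at $\beta=1/T$. Distances are Hamming distances, and the overlap is $q(\sigma,\tau)=N^{-1}\sum_i\sigma_i\tau_i$. The \emph{cap} around $\sigma$ is
\[
B_q(\sigma)=\{\tau:\ |q(\sigma,\tau)|>q\}.
\]
A ball of radius $xN$, $x\le1/2$, has at most $e^{Nh(x)}$ points, where $h$ is the binary entropy in natural units.

Fix $\kappa>0$, and call two configurations \emph{adjacent} if their distance is at most $\kappa N$. For a set $\Omega$, let $\partial\Omega$ consist of the configurations outside $\Omega$ that are adjacent to a point of $\Omega$. Put
\[
W(\Omega)=\sup_{\beta\ge0}\pi_\beta(\partial\Omega).
\]
We write ``whp'' for ``with probability tending to one as $N\to\infty$''. The letter $c$ denotes positive constants independent of $N$. We say that there is a \emph{barrier} between two energy densities $e_1<e_0$ if, for some $c,\kappa>0$, whp over the disorder there is a set $\Omega$ with
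\begin{equation}
\{H\le Ne_1\}\subset\Omega\subset\{H<Ne_0\},\qquad W(\Omega)\le e^{-cN}.
\label{barrier}
\end{equation}

Our construction of a barrier near $T_c$ has three steps.
\begin{enumerate}
\item Just above $T_c$, cover all but an exponentially small part of the Gibbs measure by $e^{\epsilon N}$ caps, with $\epsilon$ small.
\item Show that the rims of these caps have exponentially small weight at all temperatures above $T_c$. This is where $K\ge3$ is needed.
\item Show that at a fixed higher temperature the caps themselves have exponentially small weight.
\end{enumerate}
A replica that heats up is then confined to the caps, and inside them it cannot reach the energy of the higher temperature. No information on the structure of the SG phase is needed.

\subsection{Model}

Let $C>K\ge3$, $\alpha=C/K$ and $M=\alpha N$. Each of $N$ sites has $C$ half-edges, each of $M$ interactions has $K$ slots, and a uniformly random matching $G$ assigns half-edges to slots. The Hamiltonian is
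\begin{equation}
H(\sigma)=-\sum_{\mu=1}^MJ_\mu\sigma_\mu ,
\end{equation}
where $\sigma_\mu$ is the product of the spins in the slots of $\mu$, and the $J_\mu$ are independent fair signs. The average over $(G,J)$ is written $[\cdots]$. The hypergraph is simple with probability bounded away from zero, so statements that hold whp also hold for the simple hypergraphs of Ref.~\cite{NH}. The energies of adjacent configurations differ by at most $2C\kappa N$.

With $\theta=\tanh\beta$, the paramagnetic energy and entropy are
\[
e(\beta)=-\alpha\theta,\qquad s(\beta)=\log2-\alpha D(\theta),
\]
where $D(\theta)=\log2-h(\frac{1-\theta}2)$ satisfies $\theta^2/2\le D(\theta)\le\theta^2$. Define
\[
\bp_\beta(\sigma)=\frac{e^{-\beta H(\sigma)}}{[Z_\beta]}=2^{-N}\prod_\mu(1+\theta J_\mu\sigma_\mu),\qquad L_\beta=\frac{Z_\beta}{[Z_\beta]},
\]
so that $\bp_\beta=L_\beta\pi_\beta$. Differentiation in $\beta$ gives
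\begin{equation}
\log\frac{\bp_\beta(\sigma)}{\bp_b(\sigma)}=\int_b^\beta\{Ne(u)-H(\sigma)\}\,du
\le|\beta-b|\,|H(\sigma)-Ne(b)| .
\label{ratio}
\end{equation}
A configuration of energy $Ne(b)$ has $\bp_b(\sigma)=e^{-Ns(b)}$. Hence
\begin{equation}
\sup_{\beta\ge0}\bp_\beta(\sigma)\le e^{-Ns(b)}\ \text{ if }H(\sigma)\ge Ne(b),
\qquad \bigl[\#\{H\le Ne(b)\}\bigr]\le e^{Ns(b)} .
\label{count}
\end{equation}

\begin{lemma}\label{iid}
Let $\tau$ be a fixed configuration with magnetization $q$. The average over $G$ of a nonnegative function of $(\tau_\mu)_{\mu\le M}$ is at most $CN+1$ times its average over independent signs of mean $q^K$.
\end{lemma}

\begin{proof}
Fill the slots with independent signs of mean $q$, and condition their sum to be $CNq$. This produces the law under $G$. The conditioning value is the most likely of $CN+1$ possible values.
\end{proof}

Averaging first over $J$ and then applying Lemma~\ref{iid} to $\sigma\tau$, we obtain
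\begin{equation}
\bigl[\bp_\beta\otimes\bp_{\beta'}\{q(\sigma,\tau)=q\}\bigr]\le(CN+1)\exp\bigl\{-N(q^2/2-\alpha\theta\theta'|q|^K)\bigr\},
\label{pair}
\end{equation}
where $\theta'=\tanh\beta'$.

We use the planting method~\cite{AC,CKPZ}. Under the planted law $\Prob_\beta$, a configuration $\sigma^*$ is uniform, $G$ is independent of it, and $J_\mu=\sigma^*_\mu\xi_\mu$ with independent signs $\xi_\mu$ of mean $\theta$. For any function $F$,
\begin{equation}
\E_\beta F(G,J,\sigma^*)=\Bigl[\sum_\sigma\bp_\beta(\sigma)F(G,J,\sigma)\Bigr].
\label{plant}
\end{equation}
Thus $(G,J)$ has density $L_\beta$, and the posterior law of $\sigma^*$ is $\pi_\beta$. By Markov's inequality, if a property of $\sigma^*$ has planted probability at most $e^{-2cN}$, then whp in the original model the configurations with that property have $\bp_\beta$-weight at most $e^{-cN}$.

The quantities $\log L_\beta$ and $\log\bp_\beta(B_q(\sigma^*))$ change by at most $4\beta$ when one sign is reversed or two half-edges are switched. Their laws do not depend on $\sigma^*$, by gauge symmetry. By Azuma's inequality, they deviate from their means by $\epsilon N$ with probability at most $2e^{-c\epsilon^2N}$. For $\log L_\beta$ this holds in both the original and the planted model. We refer to these bounds as concentration.

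The limit
\begin{equation}
\Delta(\beta)=\lim_{N\to\infty}N^{-1}\E_\beta\log L_\beta
\end{equation}
exists. Indeed, $MD(\theta)-\E_\beta\log L_\beta$ is the mutual information between $\sigma^*$ and $J$ given $G$. Its value per site converges for low-density generator-matrix codes with prescribed degrees on the binary symmetric channel~\cite{BJa,CHL}, and the planted model is such a code. We use nothing else from these references. The function $\Delta$ is locally Lipschitz, as is seen by coupling the signs $\xi_\mu$ at nearby temperatures. It is a relative entropy per site, so it is nonnegative, and it is nondecreasing by the data-processing inequality. Define
\[
\beta_c=1/T_c=\sup\{\beta:\Delta(\beta)=0\}.
\]
In the notation of Ref.~\cite{NH}, $\Delta$ is the limit of $-\beta\phi'(1)$.

This $T_c$ is the static transition temperature, because $\Delta(\beta)=0$ if and only if $[\log L_\beta]=o(N)$. To see this, suppose that $\log L_\beta$ has mean $o(N)$ under one of the two laws. Then an event $|\log L_\beta|\le o(N)$ is likely under that law, so it has probability $e^{-o(N)}$ under the other. Concentration forces the other mean to be $o(N)$.

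For finite $\beta\le\beta_c$ we therefore have $L_\beta=e^{o(N)}$ whp. Equation~(\ref{plant}) and Hoeffding's inequality for $\sum_\mu\xi_\mu$ show that, for each $\eta>0$, whp
\begin{equation}
\pi_\beta\{|H/N-e(\beta)|>\eta\}\le e^{-cN}.
\label{energy}
\end{equation}
The entropy per site thus tends to $s(\beta)$, which must be nonnegative. Since $\alpha>1$, this gives $\beta_c<\infty$. It also gives the upper bound in
\begin{equation}
1/2\le\alpha\tanh^2\beta_c\le2\log2<3/2 .
\label{bc}
\end{equation}
The lower bound follows from Eq.~(\ref{pair}) and $\E_\beta\log L_\beta\le\log[L_\beta^2]$.

By Lipschitz continuity, whp $L_\beta=e^{o(N)}$ uniformly on $[0,\beta_c]$. Finally, $\partial_\beta\log\pi_\beta(\sigma)=\langle H\rangle_\beta-H(\sigma)$, and the mean energy $\langle H\rangle_\beta$ decreases in $\beta$. So for fixed $b<\beta_c$, whp
\begin{equation}
\pi_\beta(\sigma)\le e^{o(N)}\,\bp_{\min(\beta,\beta_c)}(\sigma)
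\quad\text{for all }\beta\ge0\text{ and all }\sigma\text{ with }H(\sigma)\ge Ne(b).
\label{allT}
\end{equation}
This inequality controls the temperatures below $T_c$.

\subsection{Barrier at the transition}

Set $q_0=4^{-1/(K-2)}$. For $|q|\le q_0$ and $\alpha\theta\theta'\le3/2$, Eq.~(\ref{pair}) becomes
\begin{equation}
\bigl[\bp_\beta\otimes\bp_{\beta'}\{q(\sigma,\tau)=q\}\bigr]\le(CN+1)\,e^{-Nq^2/8}.
\label{rim}
\end{equation}
The weight of a typical cap is described by a version of the Franz--Parisi potential~\cite{FP},
\[
g_N(\beta,q)=N^{-1}\E_\beta\log\bp_\beta(B_q(\sigma^*)).
\]
Like $\Delta$, it is locally Lipschitz in $\beta$, uniformly in $N$.

\begin{lemma}\label{heavy}
Let $\epsilon>0$, and let $\beta_1<\beta_c$ be sufficiently close to $\beta_c$. Call $\sigma$ \emph{light} if $\bp_{\beta_1}(B_{q_0}(\sigma))<e^{-\epsilon N}$. For some $c_1>0$, whp the light configurations have total $\bp_{\beta_1}$-weight at most $e^{-c_1N}$.
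\end{lemma}

\begin{proof}
By Eq.~(\ref{bc}), every $\beta$ slightly above $\beta_c$ has $\alpha\theta^2\le3/2$. For such $\beta$, Eqs.~(\ref{plant}) and (\ref{rim}) show that the $\bp_\beta$-weight outside $B_{q_0}(\sigma^*)$ has planted mean $O(N^2)$. The total weight $L_\beta$ is exponentially large whp under $\Prob_\beta$, because $\Delta(\beta)>0$. Hence $\bp_\beta(B_{q_0}(\sigma^*))\ge1$ whp, and concentration gives $\liminf g_N(\beta,q_0)\ge0$.

By Lipschitz continuity, $\liminf g_N(\beta_1,q_0)>-\epsilon/2$ for $\beta_1$ near $\beta_c$. So $\sigma^*$ is light with exponentially small probability under $\Prob_{\beta_1}$. Now apply Eq.~(\ref{plant}).
\end{proof}

At a fixed temperature above $T_c$, in contrast, every cap is exponentially small.

\begin{lemma}\label{light}
For every $\beta<\beta_c$ and $q\in(0,1)$ there is $\gamma>0$ such that whp $\max_\zeta\bp_\beta(B_q(\zeta))\le e^{-\gamma N}$.
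\end{lemma}

The first-moment bound (\ref{pair}) does not give this all the way to $\beta_c$. The proof, in the Appendix, uses an entropy argument.

\begin{proposition}\label{p1}
Let $C>K\ge3$. For every $\beta_0<\beta_c$ there is $\beta_1\in(\beta_0,\beta_c)$ with a barrier between $e_1=e(\beta_1)$ and $e_0=e(\beta_0)$.
\end{proposition}

\begin{proof}
Take $\gamma$ from Lemma~\ref{light} for $\beta_0$ and $q_0/2$. Put $\epsilon=\frac18\min(\gamma,q_0^2/40)$, and take $\beta_1>\beta_0$ and $c_1$ from Lemma~\ref{heavy}. Choose $\kappa$ so small that
\[
\kappa<q_0/4,\qquad 2C\kappa<e_0-e_1,\qquad 2C\kappa\beta_c<\min(\epsilon,c_1/2).
\]

Draw $\lceil e^{2\epsilon N}\rceil$ independent centers $\zeta_i$ from $\pi_{\beta_1}$. Define the union of their caps and the union of their rims,
\[
A=\bigcup_iB_{q_0}(\zeta_i),\qquad Y=\bigcup_i\{\sigma:\ q_0/2\le|q(\sigma,\zeta_i)|\le q_0\}.
\]
A configuration that is not light lies outside $A$ with probability at most $\exp(-e^{\epsilon N/2})$. By a union bound, whp every configuration outside $A$ is light.

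Let $w$ be the sum of $\bp_\beta$ over $\beta\in[0,\beta_c]\cap N^{-1}\mathbb Z$. Then $\bp_\beta\le e^{2\alpha}w$ for all $\beta\le\beta_c$. By Eq.~(\ref{rim}), whp
\[
\bp_{\beta_1}\otimes w\,\{q_0/2\le|q|\le q_0\}\le e^{-Nq_0^2/40}\le e^{-8\epsilon N}.
\]
Markov's inequality for the centers gives $w(Y)\le e^{-5\epsilon N}$ whp. Fix centers with both properties, and set
\[
\Omega=\{H\le Ne_1\}\cup\bigl(A\cap\{H<Ne_0\}\bigr).
\]

Let $\sigma\in\partial\Omega$ be adjacent to $\tau\in\Omega$. Since $H(\sigma)>Ne_1$, Eq.~(\ref{allT}) applies, and it suffices to bound $\bp_\beta(\partial\Omega)$ uniformly for $\beta\le\beta_c$. If $H(\sigma)<Ne_0$ then $\sigma\notin A$. The following cases are therefore exhaustive.

(i) $H(\sigma)\ge Ne_0$. Then $H(\sigma)$ is within $2C\kappa N$ of $Ne_0$. Also $H(\tau)>Ne_1$, so $\tau\in A$ and $\sigma\in\bigcup_iB_{q_0/2}(\zeta_i)$. By Eq.~(\ref{ratio}) and Lemma~\ref{light}, these $\sigma$ have weight at most $e^{\epsilon N}\lceil e^{2\epsilon N}\rceil e^{-\gamma N}\le e^{-4\epsilon N}$.

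(ii) $\sigma\notin A$ and $\tau\notin A$. Then $\sigma$ is light. Also $H(\tau)\le Ne_1$, so $H(\sigma)$ is within $2C\kappa N$ of $Ne_1$. By Eq.~(\ref{ratio}) and Lemma~\ref{heavy}, these $\sigma$ have weight at most $e^{-c_1N/2}$.

(iii) $\sigma\notin A$ and $\tau\in A$. Then $\sigma\in Y$, and the weight is at most $e^{2\alpha-5\epsilon N}$.
\end{proof}

\subsection{Barriers for large $K$}

Define
\begin{equation}
\beta_K=\sqrt{2\log K/C}.
\end{equation}
The variance of $H(\sigma)$ is $\alpha N$, so $\beta_K$ corresponds to the value $\sqrt{2\log p/p}$ predicted for the dynamical transition of the fully connected $p$-spin model. El Alaoui~\cite{EA} proved shattering in that model down to this value, using the absence of low-energy configurations at a certain distance from a typical one. We adapt this idea to all temperatures at once. By Eq.~(\ref{bc}), $\beta_K/\beta_c\to0$ as $K\to\infty$, uniformly in $C>K$.

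\begin{proposition}\label{p2}
Let $a>0$, $K\ge K_0(a)$ and $C>K$. Put $\beta_0=(1+a)\beta_K$ and $\beta_1=(1+2a)\beta_K$. There is a barrier between $e_1=e(\beta_1)$ and $e_0=e(\beta_0)$.
\end{proposition}

\begin{proof}
Put $x=\kappa=K^{-1-a}$. Let $\Omega$ consist of the configurations with $H<Ne_0$ that are within distance $xN$ of $\{H\le Ne_1\}$. Equation~(\ref{allT}) again applies on $\partial\Omega$.

The points of $\partial\Omega$ with $H\ge Ne_0$ are within distance $2xN$ of $\{H\le Ne_1\}$. By Eq.~(\ref{count}), whp their weight at any temperature is at most
\[
\exp N\{s(\beta_1)+h(2x)-s(\beta_0)+o(1)\}.
\]
For large $K$ this is exponentially small, because $s(\beta_0)-s(\beta_1)\ge aK^{-1}\log K$, whereas $h(2x)=O(K^{-1-a}\log K)$.

Let $U$ be the rest of $\partial\Omega$. A point of $U$ has energy in $(Ne_1,Ne_0)$, and its energy is lowered by reversing some set $S$ of $yN$ spins with $x<y\le2x$. By Eq.~(\ref{ratio}), it suffices to bound the sum of $\bp_b(U)$ over a grid of spacing $1/N$ in $[\beta_0,\beta_1]$.

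Let $n(S)$ be the number of interactions that change sign when $S$ is reversed. Under $\Prob_b$ we have $\E_be^{-b\xi_\mu}=1/\cosh b$. Given $G$, reversing $S$ thus lowers the energy of $\sigma^*$ with probability at most $(\cosh b)^{-n(S)}$. Equation~(\ref{plant}) and Lemma~\ref{iid} give
\[
[\bp_b(U)]\le O(N^2)\max_{x\le y\le2x}\exp N\Bigl\{h(y)-\alpha\,\frac{1-(1-2y)^K}{2}\Bigl(1-\frac1{\cosh\beta_0}\Bigr)\Bigr\}.
\]
As $K\to\infty$, both $Ky$ and $\beta_0$ tend to zero. The subtracted term is then asymptotic to $yC\beta_0^2/2=y(1+a)^2\log K$, while $h(y)\le y\{1+(1+a)\log K\}$. So the exponent is negative for large $K$. Markov's inequality completes the proof.
\end{proof}

To find the height of the barriers at lower temperatures, we show that every valley is narrow. For $\eta>0$ put $E=\eta\sqrt\alpha$. A \emph{valley} is a connected component of $\{H\le-EN\}$ under adjacency. The next proof is a multi-overlap argument of the kind used in Ref.~\cite{GJK}.

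\begin{lemma}\label{valley}
For $\eta\in(0,1)$ and sufficiently small $x>0$, there are $K_0$ and $\kappa\in(0,x)$ with the following property. If $K\ge K_0$ and $C>K$, then whp every valley has diameter at most $xN$.
\end{lemma}

\begin{proof}
Let $m=\lceil8/\eta^2\rceil$, and let $x<1/4$ satisfy $h(2x)<1/(8m^2)$. Put $\kappa=x/(2m)$, and take $K_0$ with $(1-2\kappa)^{K_0}\le1/(2m)$.

Suppose that $\tau$ has between $\kappa N$ and $2xN$ negative spins. Lemma~\ref{iid} and Hoeffding's inequality bound the probability of $\sum_\mu\tau_\mu>M/m$ by $(CN+1)e^{-M/(8m^2)}$. There are at most $e^{Nh(2x)}$ such $\tau$, so whp this occurs for none of them. Fix such a $G$.

A valley of diameter greater than $xN$ contains a path from some $\sigma^0$ to distance greater than $xN$. For $0\le j<m$, let $\sigma^j$ be its first point at distance at least $jxN/m$ from $\sigma^0$. These points are within $xN$ of $\sigma^0$, and their mutual distances lie in $[\kappa N,2xN]$. Every tuple with these properties satisfies $\sum_\mu(\sum_j\sigma^j_\mu)^2\le2mM$. By Hoeffding's inequality for $J$, it has $\sum_jH(\sigma^j)\le-mEN$ with probability at most $e^{-m\eta^2N/4}\le e^{-2N}$. There are at most $2^Ne^{mh(x)N}\le2^Ne^{N/8}$ tuples, so whp none lies in a valley.
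\end{proof}

\section{Consequences for Numerical Simulation}
\label{s3}

\subsection{Monte Carlo method}

An \emph{exchange chain} has inverse temperatures $\beta^{(1)},\dots,\beta^{(R)}\ge0$. It is a Markov chain on $R$-tuples of configurations that preserves $\Pi=\bigotimes_k\pi_{\beta^{(k)}}$. In one step it changes at most $\kappa N$ spins of each configuration and permutes the configurations among the temperatures. A \emph{replica} is a configuration followed through these permutations. The mixing time $t_{\rm mix}$ is the number of steps after which the law is within total variation distance $1/4$ of $\Pi$ from every initial state.

The temperatures and the update rule may depend on the sample $(G,J)$ in any way. The definition covers the algorithm of Ref.~\cite{HN}, exchanges between distant temperatures, and cluster moves of up to $\kappa N$ spins.

An \emph{annealing run} starts from a uniform configuration $X_0$ and follows a predetermined schedule $0=b_0\le b_1\le\dots\le b_t$. Step $u$ produces $X_u$ from $X_{u-1}$ by a Markov kernel that preserves $\pi_{b_u}$ and changes at most $\kappa N$ spins.

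The following bound is a simple form of the criterion of Ref.~\cite{WSH}.

\begin{lemma}\label{mix}
For every set $\Omega$ and every inverse temperature $\beta$ of an exchange chain,
\begin{equation}
t_{\rm mix}\ge\frac{\min\{\pi_\beta(\Omega),\,1-\pi_\beta(\Omega)\}}{8R\,W(\Omega)} .
\label{tmix}
\end{equation}
\end{lemma}

\begin{proof}
Consider the parity of the number of replicas in $\Omega$. Under the product measure $\Pi$, each parity has probability at least the numerator of Eq.~(\ref{tmix}). A step changes the parity only if some replica is in $\partial\Omega$ before or after it. In equilibrium this has probability at most $2RW(\Omega)$.

The bottleneck inequality states that $t_{\rm mix}\ge\Pi(S)/(4Q)$ if $\Pi(S)\le1/2$, where $Q$ is the equilibrium probability of a step out of $S$ (Theorem 7.4 of Ref.~\cite{LP}). It does not require reversibility. Apply it to the less likely parity.
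\end{proof}

\subsection{Results}

We call an interval $[\beta_-,\beta_+]\subset[0,\beta_c]$ \emph{blocked} if there are $c,\kappa,\delta>0$ such that, whp over the disorder, the following hold for all exchange chains, all annealing runs and all $t$.
\begin{enumerate}
\item[(a)] Start an exchange chain from $\Pi$. The probability that within $t$ steps some replica visits both an inverse temperature $\le\beta_-$ and one $\ge\beta_+$ is at most $(t+1)Re^{-cN}$. The same bound holds for visiting both an energy $\ge Ne(\beta_-)$ and one $\le Ne(\beta_+)$.
\item[(b)] If every point of the interval is within $\delta$ of some $\beta^{(k)}$, then $t_{\rm mix}\ge e^{cN}/R$.
\item[(c)] An annealing run with $b_t=\beta_+$ satisfies $H(X_u)\le N\{e(b_u)+\delta\}$ for all $u\le t$ with probability at most $(t+1)e^{-cN}$.
\end{enumerate}
Property (a) rules out round trips. Since $\delta$ does not depend on $N$, property (b) applies in particular to the usual spacing of order $N^{-1/2}$. Property (c) says that annealing of subexponential length falls out of equilibrium by an extensive amount.

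\begin{theorem}\label{t1}
Let $C>K\ge3$. For every $\beta_-\in[0,\beta_c)$, the interval $[\beta_-,\beta_c]$ is blocked. So is $[\beta_-,\beta_+]$ for some $\beta_+<\beta_c$.
\end{theorem}

\begin{theorem}\label{t2}
For every $\epsilon>0$ there is $K_0$ such that $[\beta_K,(1+\epsilon)\beta_K]$ is blocked whenever $K\ge K_0$ and $C>K$.
\end{theorem}

For $K=3$ and $C=4$ we have $s(2)<0$, so $T_c>0.5$. The temperature range simulated in Ref.~\cite{NH}, which extends from the paramagnetic phase down to $0.5$, therefore contains a blocked interval.

\begin{proof}[Proof of Theorems~\ref{t1} and \ref{t2}]
For Theorem~\ref{t1}, use Proposition~\ref{p1} with any $\beta_0\in(\beta_-,\beta_c)$, and take any $\beta_+\in(\beta_1,\beta_c]$. For Theorem~\ref{t2}, use Proposition~\ref{p2} with $a=\epsilon/3$. In both cases we have a set $\Omega$ satisfying Eq.~(\ref{barrier}), with $\beta_-<\beta_0<\beta_1<\beta_+$. Write $W(\Omega)\le e^{-c_0N}$.

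The law of $H$ under $\pi_\beta$ is stochastically decreasing in $\beta$. Equation~(\ref{energy}) at $\beta_\pm$ therefore gives
\begin{equation}
\pi_\beta(\Omega)\le e^{-cN}\ \ (\beta\le\beta_-),\qquad 1-\pi_\beta(\Omega)\le e^{-cN}\ \ (\beta\ge\beta_+).
\label{ends}
\end{equation}

(a) A replica that visits both $\Omega$ and its complement must visit $\partial\Omega$. A union bound over times and temperatures proves the statement on energies. Adding the exceptional events of Eq.~(\ref{ends}) to the union proves the statement on temperatures.

(b) By Eq.~(\ref{ends}) and continuity, $\pi_\beta(\Omega)=1/2$ somewhere in the interval. The logarithm of the Gibbs weight of any nonempty set is $2M$-Lipschitz in $\beta$. If $\delta\le c_0/(4\alpha)$, then $\Omega$ and its complement both have weight at least $\frac12e^{-c_0N/2}$ at some $\beta^{(k)}$. Now apply Lemma~\ref{mix}.

(c) Decrease $\delta$ until $\delta\le e_1-e(\beta_+)$ and $2\delta\beta_c\le c_0/2$. Then decrease $\kappa$ until $2C\kappa\le\delta$, which only shrinks $\partial\Omega$. Let $p_u(\sigma)$ be the probability that $X_u=\sigma$ and that the energy condition holds up to time $u$. We claim that
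\[
p_u\le e^{2\delta b_uN}\bp_{b_u}.
\]
This holds for $u=0$. If the condition holds at time $u$, then $H(X_{u-1})\le N\{e(b_u)+2\delta\}$. On such configurations the identity in Eq.~(\ref{ratio}) gives $\bp_{b_{u-1}}\le e^{2\delta(b_u-b_{u-1})N}\bp_{b_u}$. Step $u$ preserves $\bp_{b_u}$, so the claim follows by induction.

A run that satisfies the condition ends in $\Omega$. It either starts in $\Omega$ or visits $\partial\Omega$. Its probability is thus at most $\pi_0(\Omega)+\sum_up_u(\partial\Omega)\le e^{-cN}+(t+1)e^{-c_0N/2+o(N)}$.
\end{proof}

For large $K$ we can identify the exponent. Define
\[
t_*(\beta)=2^N\max_\sigma\pi_\beta(\sigma).
\]
This is the mean number of uniform random guesses needed to produce a sample from $\pi_\beta$ by rejection.

\begin{theorem}\label{t3}
For every $\epsilon>0$ and $\Lambda<\infty$ there are $K_0$ and $\kappa,c>0$ such that the following hold whp if $K\ge K_0$ and $C>K$.
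\begin{enumerate}
\item[(i)] Every exchange chain that includes an inverse temperature $\beta\le\Lambda/\sqrt\alpha$ has
\[
t_{\rm mix}\ge R^{-1}e^{-\epsilon N}t_*(\beta).
\]
Conversely, a chain with single-spin updates and the two inverse temperatures $0$ and $\beta$ achieves $t_{\rm mix}=O(N^2t_*(\beta))$.
\item[(ii)] For $\beta\ge\beta_c$ we have $t_*(\beta)\ge2^Ne^{-\epsilon N}$.
\item[(iii)] An annealing run with $b_t\le\Lambda/\sqrt\alpha$ visits an energy $\le-\epsilon\sqrt\alpha N$ with probability at most $(t+1)e^{-cN}$.
\end{enumerate}
\end{theorem}

If $\alpha$ is bounded away from $1$, then $s(\beta_c)\ge0$ shows that $\beta_c\sqrt\alpha$ is bounded. Parts (i) and (ii) then apply together once $\Lambda$ is large. By Eqs.~(\ref{energy}) and (\ref{bc}), the ground-state energy is at most $-\sqrt{\alpha/2}\,N+o(N)$. Part (iii) thus says that annealing for a time $e^{cN/2}$ attains only a small fraction of it.

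\begin{proof}
Choose $\eta<\min(\epsilon,1/2)$, and then $x$, so small that Lemma~\ref{valley} applies and
\[
\eta+4\sqrt x<1/2,\qquad 4\Lambda\sqrt x+h(2x)+\eta^2<\epsilon,\qquad 2\Lambda\eta+h(2x)<\epsilon^2/6 .
\]
Take $\kappa$ from that lemma, and recall that $E=\eta\sqrt\alpha$. The boundary of any union of valleys lies in $\{H>-EN\}$.

(i) By Eq.~(\ref{bc}), $-E>e(\beta_c)$. Equations~(\ref{count}) and (\ref{allT}) show that a configuration with $H>-EN$ has weight at most $2^{-N}e^{\eta^2N+o(N)}$ at every temperature. By Lemma~\ref{valley}, each valley $\Omega$ therefore satisfies
\[
W(\Omega)\le2^{-N}\exp N\{h(2x)+\eta^2+o(1)\}.
\]

We next find two deep valleys. Fix $\lceil2xN\rceil$ sites, and for each assignment of their spins minimize $H$ over the other spins. Given $G$, these minima have the same law, by gauge symmetry. By the bounded-differences inequality, each deviates from their common mean by more than $2\sqrt{x\alpha}\,N$ with probability at most $2e^{-2xN}$. So whp all of them are within $4\sqrt{x\alpha}\,N$ of the ground-state energy.

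The minimizers for two opposite assignments then have energy below $-EN$. They are at distance at least $2xN$, so they lie in different valleys. Each has $\pi_\beta$-weight at least $e^{-4\Lambda\sqrt xN}\max_\sigma\pi_\beta(\sigma)$. Lemma~\ref{mix}, applied to one of these valleys, gives the lower bound.

For the upper bound we imitate the independence sampler~\cite{Liu}. At each step, attempt a Metropolis exchange with probability $N^{-2}$, and otherwise resample a random spin of the configuration at infinite temperature. With probability bounded away from zero, a block of $2N^2$ steps contains exactly one attempt, and all spins of that configuration are resampled both before and after it. The proposed configuration $\tau$ is then uniform, and it is accepted with probability at least $\pi_\beta(\tau)/\max_\sigma\pi_\beta(\sigma)$. From any initial state, the law after one block thus dominates $c\,\Pi/t_*(\beta)$. Hence $O(t_*(\beta))$ blocks suffice.

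(ii) By Lemma~\ref{heavy}, for some $\beta_1<\beta_c$, whp some cap $B_{q_0}(\sigma)$ has $\pi_{\beta_1}$-weight at least $e^{-\epsilon N/2}$. Since $q_0\to1$ as $K\to\infty$, this cap has at most $e^{\epsilon N/2}$ points for large $K$. Finally, $\max_\sigma\pi_\beta(\sigma)$ is nondecreasing in $\beta$.

(iii) We compare the law of the run with the Boltzmann weight, in the spirit of the bound of Chen, Mossel and Zadik for the planted clique problem~\cite{CMZ}. Let $p_u(\sigma)$ be the probability that $X_u=\sigma$ and that $H\le EN$ at all earlier times. Then
\[
p_u(\sigma)\le2^{-N}e^{b_u\{EN-H(\sigma)\}}.
\]
This follows by induction, because the right side is nondecreasing in $b_u$ where $H\le EN$ and is preserved by step $u$.

By Hoeffding's and Markov's inequalities, for fixed $z>0$, whp at most a fraction $e^{-z^2N/3}$ of all configurations have $|H|\ge z\sqrt\alpha N$. Where $H>EN$ we have $p_u\le2^{-N}$. So the run ever exceeds $EN$ with probability at most $(t+1)e^{-\eta^2N/3}$.

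Let $\Omega$ be the union of the valleys that contain an energy $\le-\epsilon\sqrt\alpha N$. By Lemma~\ref{valley},
\[
\#(\Omega\cup\partial\Omega)\le2^N\exp N\{h(2x)-\epsilon^2/3\}.
\]
On $\partial\Omega$ we have $p_u\le2^{-N}e^{2\Lambda\eta N}$. Hence the probability of starting in $\Omega$, or of visiting $\partial\Omega$ without first exceeding $EN$, is at most $(t+1)e^{-\epsilon^2N/6}$.
\end{proof}

\section{Summary and Discussion}
\label{s4}

We have shown that, for every $C>K\ge3$, the $K$-body SG on a random regular hypergraph has a barrier that is effective at all temperatures at once. It lies strictly above the energy of the static transition. With local updates and subexponentially many temperatures, equilibrium round trips across it take exponential time, however the temperatures are placed.

For large $K$ and $T\ge\sqrt\alpha/\Lambda$, the optimal mixing time is $t_*(\beta)$ up to a factor $e^{\epsilon N}$. To this accuracy the intermediate temperatures, which are the essence of the method, bring no gain over random guessing.

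These results do not put the data of Ref.~\cite{NH} in doubt. The constant $c$ in Theorem~\ref{t1} is not explicit, and it may well be small enough for $N\le240$ to be equilibrated. They show that this success cannot continue at polynomial cost, if equilibration is judged by round trips or by the mixing time.

Two questions remain open. First, we have not excluded that exchange MC started from independent random configurations reaches low energies during its initial transient. The comparison used for annealing loses a factor exponential in $N$ for each replica, so it does not extend to many replicas. Second, for fixed $K$ one expects the first barrier at the dynamical transition. Theorem~\ref{t2} reaches the expected location only to leading order in large $K$, and we have not proved fast mixing at higher temperatures.

\appendix

\section{Weight of the caps above $T_c$}

Here we prove Lemma~\ref{light}. The main step is to show that
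\begin{equation}
\limsup_{N\to\infty}g_N(\beta,q_1)<0\qquad\text{for all }\beta<\beta_c,\ q_1\in(0,1).
\label{neg}
\end{equation}
We work under $\Prob_\beta$ and use the pinning technique of Refs.~\cite{Mo,CKPZ}. Reveal each spin of $\sigma^*$ independently with probability $\rho>0$. Let $\mathcal O$ consist of $G$, the revealed sites and their spins. Let $\langle\cdot\rangle$ be the posterior average given $(\mathcal O,J)$. We show that heavy caps would let the revealed spins magnetize the system, and that this is impossible above $T_c$.

\emph{Step 1: heavy caps imply magnetization.}
Suppose that Eq.~(\ref{neg}) fails. By concentration and $\Delta(\beta)=0$, along a subsequence $\pi_\beta(B_{q_1}(\sigma^*))\ge e^{-o(N)}$ whp. Form a list of $e^{o(N)}$ independent samples from $\pi_\beta$ and their negatives, long enough that whp some member has overlap greater than $q_1$ with $\sigma^*$. The list is generated from $(G,J)$ alone.

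For a fixed member $\tau$, the sum of $\tau_i\sigma_i^*$ over the revealed sites is within $\rho q_1N/4$ of $\rho Nq(\tau,\sigma^*)$, except with exponentially small probability. Whp this holds for the whole list. The member that agrees best with the revealed spins therefore has overlap at least $q_1/2$ with $\sigma^*$. The Cauchy--Schwarz inequality and the symmetry between sites give, for a fixed site $v$ and every $\rho>0$,
\begin{equation}
\limsup_{N\to\infty}\E\langle\sigma_v\rangle^2\ge q_1^2/4 .
\label{mag}
\end{equation}

\emph{Step 2: hidden interactions cannot be predicted.}
Let $J'$ be planted couplings at $\beta_c$, and put $\theta_c=\tanh\beta_c$. We may generate $J$ by replacing each $J'_\mu$ by a fair sign with probability $r=1-\theta/\theta_c>0$. Write ${\rm Ent}$ for Shannon entropy, and set
\[
d_k=\log2-{\rm Ent}(J'_k\mid\mathcal O,J'_1,\dots,J'_{k-1})\ge0 .
\]
By the symmetry between interactions, $d_k$ is nondecreasing in $k$. Since $\Delta(\beta_c)=0$, we have ${\rm Ent}(J'\mid G)=M\log2-o(N)$. The revealed spins reduce this by at most $\rho N\log2$, so $\sum_kd_k\le\rho N+o(N)$.

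For $k=\lfloor(1-r/2)M\rfloor$ it follows that $d_{k+1}+d_{k+2}\le4\rho/r+o(1)$. The entropy deficit of the product of two signs is at most the deficit of the pair. Using $D(z)\ge z^2/2$, we get, for the interactions $\mu=k+1$ and $\nu=k+2$,
\[
\theta_c^4\;\E\bigl\{\E(\sigma^*_\mu\sigma^*_\nu\mid\mathcal O,J'_1,\dots,J'_k)^2\bigr\}\le8\rho/r+o(1).
\]
The couplings $J_\lambda$ with $\lambda\ne\mu,\nu$ can be generated from those $J'_\lambda$ that are not replaced, and whp there are at most $k$ of these. By symmetry, for any two fixed interactions $\mu\neq\nu$,
\begin{equation}
\E\bigl\{\E(\sigma^*_\mu\sigma^*_\nu\mid\mathcal O,(J_\lambda)_{\lambda\ne\mu,\nu})^2\bigr\}\le\frac{8\rho}{r\theta_c^4}+o(1).
\label{hidden}
\end{equation}

\emph{Step 3: there is no magnetization.}
Fix $n\ge2$. Whp the site $v$ belongs to $C$ distinct interactions, none of them among the first $n$. We condition on this event, which changes bounded averages by $o(1)$. Let $\langle\cdot\rangle'$ be the posterior when the couplings of these $C+n$ interactions are hidden. Apart from the slots occupied by $v$, these interactions have $m=C(K-1)+nK$ slots. Let $u_1,\dots,u_m$ be the sites in those slots.

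Permuting the half-edges among these $m$ slots preserves the law of $G$ and does not change $\langle\cdot\rangle'$. For two independent samples $\sigma,\tau$ from $\langle\cdot\rangle'$, the signs $\sigma_{u_i}\tau_{u_i}$ are therefore exchangeable. Let $\bar q$ be their mean. For any set $I$ of $j$ slots, comparison of sampling with and without replacement gives
\[
a_j:=\E\Bigl(\Bigl\langle\prod_{i\in I}\sigma_{u_i}\Bigr\rangle'\Bigr)^2=\E\,\bar q^{\,j}+O(j^2/m).
\]
Take for $I$ the slots of the first two interactions. Hiding more couplings only lowers the left side of Eq.~(\ref{hidden}), so $a_{2K}\le O(\rho)+o(1)$. Since $2K$ is even, Jensen's inequality gives $|\E\,\bar q^{\,j}|\le(\E\,\bar q^{\,2K})^{1/(2K)}$ for $j\ge1$. Consequently
\begin{equation}
a_j\le\{O(\rho)+O(1/n)+o(1)\}^{1/(2K)}+O(1/n),\qquad 1\le j\le C(K-1).
\label{aj}
\end{equation}

We restore the hidden couplings by Bayes' rule. Let $\Gamma$ be the product of $1+\theta J_\mu\sigma_\mu$ over the $C+n$ hidden interactions. Then
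\[
\langle\sigma_v\rangle=\langle\sigma_v\Gamma\rangle'/\langle\Gamma\rangle' .
\]
To avoid constants that grow with $n$, we first remove the dependence on the first $n$ couplings. Let $V(N')$ be the mean square of the posterior magnetization at $v$, given $\mathcal O$ and the first $N'$ couplings of $J$. Apply Steps 2 and 3 so far at an inverse temperature $\beta''\in(\beta,\beta_c)$ in place of $\beta$, and let $V''$ denote the corresponding quantity. As in Step 2, the couplings at $\beta$ can be generated from a random subset of those at $\beta''$, and whp this subset has at most $M-n$ members. By symmetry,
\[
\E\langle\sigma_v\rangle^2=V(M)\le V''(M-n)+o(1).
\]
It therefore suffices to work at $\beta''$ and to restore only the $C$ couplings at $v$, leaving the first $n$ hidden.

With $\theta''=\tanh\beta''$, the posterior magnetization at $v$ is then
\[
\frac{\langle\sigma_v\prod_{\mu\ni v}(1+\theta''J_\mu\sigma_\mu)\rangle'}{\langle\prod_{\mu\ni v}(1+\theta''J_\mu\sigma_\mu)\rangle'} .
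\]
The denominator is at least $(1-\theta'')^C$. If $v$ is not revealed, then $\sigma_v$ is a fair sign independent of the other spins under $\langle\cdot\rangle'$. When the numerator is expanded, only the terms with an odd number of interactions survive. Each is bounded by $|\langle\prod_{i\in I}\sigma_{u_i}\rangle'|$ for a nonempty set $I$ of at most $C(K-1)$ slots. Hence
\[
V''(M-n)\le\rho+4^C(1-\theta'')^{-2C}\max_{1\le j\le C(K-1)}a_j+o(1).
\]
Let $N\to\infty$, then $n\to\infty$, and then $\rho\to0$. By Eq.~(\ref{aj}) the right side tends to zero. This contradicts Eq.~(\ref{mag}) and proves Eq.~(\ref{neg}).

\emph{Step 4: from typical caps to all caps.}
Take $q_1=q^2/2$. By Eq.~(\ref{neg}) and concentration, $\bp_\beta(B_{q_1}(\sigma^*))\le e^{-cN}$ except with exponentially small planted probability. Equation~(\ref{plant}) and $L_\beta=e^{o(N)}$ then give, whp in the original model,
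\[
\bp_\beta\otimes\bp_\beta\{q(\sigma,\tau)>q^2/2\}\le e^{-cN}.
\]
For any $\zeta$, let $B=\{\sigma:q(\sigma,\zeta)>q\}$. The mean vector of $\pi_\beta(\,\cdot\mid B)$ has scalar product greater than $qN$ with $\zeta$, so its squared length is at least $q^2N$. Two independent samples from this measure thus have mean overlap at least $q^2$. Their overlap exceeds $q^2/2$ with probability at least $q^2/2$. It follows that $\bp_\beta(B)^2\le2q^{-2}e^{-cN}$. Applying this to $\zeta$ and $-\zeta$ proves Lemma~\ref{light}.\qed

\end{document}
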